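\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bl}{\beta_{\mathrm{long}}}
\newcommand{\bmed}{\beta_{\mathrm{med}}}
\newcommand{\BI}{\mathcal{B}_I}
\newcommand{\tZ}{\tilde Z}
\newcommand{\tX}{\tilde X}
\newcommand{\tY}{\tilde Y}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\uc}{\underline{c}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}

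\title{\textbf{Assessing Omitted Variable Bias in Two Stage Least Squares when the Controls are Endogenous}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Omitted variables can bias instrumental variables estimates, just as they bias least squares. Diegert, Masten, and Poirier derived sharp bounds on the least squares coefficient of one treatment by comparing selection on unobservables with selection on observables, allowing the controls to be correlated with the omitted variables. They left the instrumental variables problem open. We derive the exact identified set for the two stage least squares estimand with several treatments, several instruments, and any number of omitted variables. Their main theorem is the case of one treatment that is its own instrument. The set is described by one quadratic inequality when the model is exactly identified and by three when it is overidentified. In the latter case omitted variables also change the weights on the instruments, and the usual reduction to a single omitted variable fails. We give closed forms for the amount of selection at which the set becomes unbounded and for its initial rate of growth.
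\end{abstract}

\section{Introduction}

An instrument is often credible only after adjusting for covariates, and some of those covariates are usually missing. For ordinary least squares (OLS), a standard response is to bound the importance of the missing variables by a multiple of the importance of the observed ones (Altonji, Elder, and Taber 2005, Oster 2019). Diegert, Masten, and Poirier (2026a), henceforth DMP, showed how to do this when the controls are endogenous, that is, correlated with the omitted variables. Their main result, Theorem 1, gives sharp bounds on the OLS coefficient of a single treatment. For instrumental variables they cover the reduced form with one instrument. Their section 4.4 leaves the effect of the treatment itself open.

Their proof replaces the omitted variables by one scalar index. This step is not available for overidentified two stage least squares (2SLS). Adding a control changes the covariance between each instrument and the outcome residual. It also changes the first stage, and therefore the weight that 2SLS gives to each instrument. When different instruments give different answers, as they generally do with heterogeneous effects, both changes matter to first order.

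In this paper we extend DMP's theorem to 2SLS. The extension has three features:
\begin{enumerate}
\item It gives the exact joint identified set for the coefficients on several treatments, with several instruments and an unrestricted number of omitted variables.
\item It does not require the overidentifying restrictions to hold, and it accounts fully for the reweighting of the instruments. This is the main contribution.
\item It still needs only one sensitivity parameter and allows arbitrarily endogenous controls. DMP's Theorems 1 and 3 and their Corollary 1 are special cases.
\end{enumerate}

\subsubsection*{Overview of the Results}

Section \ref{sec:model} defines the estimand and section \ref{sec:sens} contains the results. Theorem \ref{thm:valid} covers OLS with several treatments, exactly identified models, and models whose overidentifying restrictions hold once the omitted variables are included. Theorem \ref{thm:main}, the main result, covers overidentified 2SLS without those restrictions. Corollary \ref{cor:shape} says exactly when the identified set is bounded.

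For one treatment, Theorem \ref{thm:dual} gives closed form bounds indexed by two scalars, and checkable conditions under which the best of them are sharp. Theorem \ref{thm:local} gives the first order expansion of the sharp bounds. It shows that assuming a scalar omitted variable can halve their width. Treating the first stage fitted value as a fixed instrument can understate their width by an arbitrarily large factor. Section \ref{sec:causal} discusses causal interpretations and section \ref{sec:example} solves an example. All proofs are in the appendix.

\subsubsection*{Related Literature}

The closest work is DMP. The selection ratio, the restriction on control endogeneity, and the scalar calculation behind the constant $\kappa$ below are theirs. Cinelli and Hazlett (2025) extend the partial R-squared method of Cinelli and Hazlett (2020) to one instrument and one treatment. They apply an OLS bound to $Y-bX$ for each $b$, in the manner of Anderson and Rubin (1949), and Theorem \ref{thm:valid} uses the same idea. Freidling and Zhao (2023) also study a single instrument using partial correlations. Chernozhukov et al.\ (2026) bound the bias of linear functionals of a regression function, and Yen (2026) treats instrumental variables estimands that are ratios of such functionals. We are not aware of earlier sharp omitted variable bounds for the overidentified 2SLS estimand.

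Small (2007), Conley, Hansen, and Rossi (2012), and Masten and Poirier (2021) allow several imperfect instruments. They restrict the violations of the moment conditions for a constant coefficient. Diegert, Masten, and Poirier (2026b) relax exclusion and exogeneity in a nonparametric model. Hall and Inoue (2003) emphasize that an estimand depends on the weighting matrix when the overidentifying restrictions fail. Finally, our Lemma \ref{lem:interp} is a finite dimensional form of the completion theorem of Parrott (1978) and Davis, Kahan, and Weinberger (1982). We prove the version we need.

\subsubsection*{Notation Remarks}

$A^{\perp B}$ denotes the mean zero residual from the linear projection of $A$ on $(1,B)$, and $\tilde A := A^{\perp W_1}$. For scalar $A$, $R_{A\sim B}$ is the square root of the R-squared of that projection. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite and $A\prec B$ means that it is positive definite.

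\section{The Baseline Model}\label{sec:model}

We observe an outcome $Y$, treatments $X\in\R^k$, instruments $Z\in\R^m$ with $m\ge k$, and controls $W_1$. The vector $W_2$ is unobserved. Let $W:=(W_1,W_2)$. OLS is the case $Z=X$.

\begin{assumption}\label{a:reg}
All variables have finite variances, and:
\begin{enumerate}
\item[(i)] $\var(Z,W_1)\succ0$, $\var(X,W_1)\succ0$, and $\var(Y^{\perp X,Z,W_1})>0$.
\item[(ii)] $\var(W_2^{\perp Y,X,Z,W_1})\succ0$.
\item[(iii)] $\cov(Z^{\perp W},X)$ and $\cov(\tZ,X)$ have rank $k$.
\end{enumerate}
\end{assumption}

When $Z=X$ this is DMP's condition $\var(Y,X,W_1,W_2)\succ0$. The parameter of interest $\bl$ is the 2SLS coefficient on $X$ when all of $W$ is controlled for. It is the minimizer over $b$ of
\begin{equation}\label{eq:crit}
\cov(Z^{\perp W},Y-b'X)'\,\var(Z^{\perp W})^{-1}\cov(Z^{\perp W},Y-b'X).
\end{equation}
Let $\bmed$ be the same coefficient with only $W_1$ as controls. Write the projection of the instruments on the covariates as
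\[
Z=\pi_0+\Pi_1'W_1+\Pi_2'W_2+Z^{\perp W}.
\]
The baseline model sets $\Pi_2=0$. Then $Z^{\perp W}=\tZ$, so $\bl=\bmed$ whatever the correlation between $W_1$ and $W_2$. As in DMP, controls that are not used for calibration can be partialled out of all variables at the start.

\section{Sensitivity Analysis}\label{sec:sens}

\subsection{Measuring Selection}

We relax the baseline model as follows.

\begin{assumption}\label{a:r}
$\var(\Pi_2'W_2)\preceq\bar r^2\var(\Pi_1'W_1)$ for a given $\bar r>0$.
\end{assumption}

This says that DMP's selection ratio is at most $\bar r$ for every linear combination of the instruments. Like 2SLS itself, it is invariant to invertible linear transformations of $Z$. The next assumption is optional, since it is vacuous when $[\uc,\bar c]=[0,1]$.

\begin{assumption}\label{a:c}
$R_{\ell'W_2\sim W_1}\in[\uc,\bar c]$ for all $\ell\ne0$, where $[\uc,\bar c]\subseteq[0,1]$ is given and $\uc<1$.
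\end{assumption}

Finally, the controls must provide a benchmark for every combination of the instruments.

\begin{assumption}\label{a:G}
$\cov(Z,W_1)$ has rank $m$.
\end{assumption}

For scalar $Z=X$ this is DMP's condition $\cov(W_1,X)\neq0$. Throughout, the distribution of $(Y,X,Z,W_1)$ is fixed and satisfies the parts of \ref{a:reg} and \ref{a:G} that involve only observables. The identified set $\BI$ is the set of values of $\bl$ generated by some $W_2$, of any finite dimension, satisfying \ref{a:reg}--\ref{a:c}.

Our results use the identified quantities
\[
S:=\var(\tZ),\qquad G:=\var(Z)-S,\qquad g(T):=\cov(\tZ,T),\qquad u_b:=\tY-b'\tX .
\]
Both $S$ and $G$ are positive definite. For an observed vector $T$, let $\lambda(T)$ be the smallest eigenvalue of $\var(\tilde T)^{-1}g(T)'G^{-1}g(T)$.

The sensitivity parameters enter only through $K:=\kappa G$, where
\[
\kappa:=\frac{\bar r^2(1-c_*^2)}{(1-\bar rc_*)^2},\qquad c_*:=\max\{\min\{\bar r,\bar c\},\uc\},
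\]
if $\bar r\bar c<1$, and $\kappa:=\infty$ otherwise. When $\kappa=\infty$ we set $K^{-1}=0$, regard every symmetric matrix as strictly smaller than $K$, and regard $K\prec S$ as false. With arbitrarily endogenous controls and $\bar r<1$, $\kappa=\bar r^2/(1-\bar r^2)$.

\subsection{Identification when the Moment Conditions Hold}

We first suppose that the instruments are valid once $W_2$ is included.

\begin{assumption}\label{a:valid}
$\cov(Z^{\perp W},Y-\bl'X)=0$.
\end{assumption}

\begin{theorem}\label{thm:valid}
Under \ref{a:reg}--\ref{a:valid}, the identified set for $\bl$ is
\[
\mathcal B_0:=\{b\in\R^k:\ g(u_b)'K^{-1}g(u_b)<\var(u_b)\}.
\]
If $m=k$, then \ref{a:valid} holds automatically and $\BI=\mathcal B_0$.
\end{theorem}

This set is empty, so that the assumptions are refuted, exactly when $\kappa\le\lambda(Y,X)$. If $\kappa<\lambda(X)$, then $H:=g(X)'K^{-1}g(X)-\var(\tX)$ is positive definite. Completing the square shows that $\mathcal B_0$ is then the ellipsoid $(b-b_0)'H(b-b_0)<\Delta$, where
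\[
b_0:=H^{-1}\big(g(X)'K^{-1}g(Y)-\cov(\tX,\tY)\big),\qquad
\Delta:=\var(u_{b_0})-g(u_{b_0})'K^{-1}g(u_{b_0}).
\]
For OLS with $K\prec S$, the sharp bounds on any contrast $\ell'\bl$ are therefore
\[
\ell'\bmed\pm\sqrt{\var(Y^{\perp X,W_1})\;\ell'\big((S-K)^{-1}-S^{-1}\big)\ell}.
\]
With one treatment and arbitrarily endogenous controls,
\[
(S-K)^{-1}-S^{-1}=\frac{1}{\var(\tX)}\cdot\frac{\bar r^2R^2_{X\sim W_1}}{1-R^2_{X\sim W_1}-\bar r^2},
\]
which gives DMP's Theorem 1. General $[\uc,\bar c]$ gives their Theorem 3, now without the assumption that $W_2$ is scalar.

\subsubsection*{Breakdown Analysis}

Suppose the first component of $\bmed$ is positive. The breakdown point for its sign is $\bar r^{\mathrm{bp}}:=\sup\{\bar r>0: b_1\ge0\text{ for all }b\in\BI\}$. Let $X_{-1}$ collect the other treatments.

\begin{corollary}\label{cor:bp}
Suppose \ref{a:reg}--\ref{a:G} hold with $m=k$ and $[\uc,\bar c]=[0,1]$. Then
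\[
\bar r^{\mathrm{bp}}=\left(\frac{\lambda^*}{1+\lambda^*}\right)^{1/2},\qquad\text{where }\ \lambda^*:=\min\{\lambda(X),\,\lambda(Y,X_{-1})\}.
\]
\end{corollary}

With one instrument, this is the smaller of DMP's breakdown points for the first stage and for the reduced form.

\subsection{Identification without the Overidentifying Restrictions}

We now let $m>k$ and drop \ref{a:valid}. The next theorem is our main result.

\begin{theorem}\label{thm:main}
Suppose \ref{a:reg}--\ref{a:G} hold, $m>k$, and $\Sigma:=\var(\tZ,\tX,\tY)\succ0$. Then $b\in\BI$ if and only if there are $a\in\R^m$ and $J\in\R$ such that
\begin{align}
(g(u_b)-a)'K^{-1}(g(u_b)-a)&<\var(u_b)-J,\label{eq:m1}\\
(a',0_k',J)\,\Sigma^{-1}(a',0_k',J)'&\le J,\label{eq:m2}\\
J&\le a'(S-K)^{-1}a.\label{eq:m3}
\end{align}
Inequality \eqref{eq:m3} is imposed only when $K\prec S$.
\end{theorem}

The vector $a$ plays the role of the moment vector $\cov(Z^{\perp W},Y-\bl'X)$, and $J$ that of the minimized criterion \eqref{eq:crit}. Setting $(a,J)=0$ gives $\mathcal B_0$. Only the first inequality involves $b$.

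The number of inequalities does not depend on any of the dimensions. After adding slack variables, membership in $\BI$ is the solvability of at most four quadratic equations, where the fourth makes the slack in \eqref{eq:m1} nonzero. Real solvability of a fixed number of quadratic equations with rational coefficients can be decided in polynomial time (Grigoriev and Pasechnik 2005). Hence so can membership in $\BI$, for rational $b$, $K$, and $\Sigma$.

\begin{corollary}\label{cor:shape}
Suppose \ref{a:reg}--\ref{a:G} hold, and either $m=k$ or $\Sigma\succ0$.
\begin{enumerate}
\item $\BI$ is open and contains $\bmed$. It is bounded if and only if $\kappa<\lambda(X)$.
\item If $\kappa<\lambda(X)$, then $\BI$ is connected and each of its points is generated by a $W_2$ of dimension at most two.
\item If $k=1<m$ and $\kappa>\lambda(X)$, then $\BI=\R$.
\end{enumerate}
\end{corollary}

With arbitrarily endogenous controls, the bounds are thus finite exactly when $\bar r^2<\lambda(X)/(1+\lambda(X))$. For scalar $Z=X$ this is DMP's condition $\bar r^2<1-R^2_{X\sim W_1}$.

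\subsection{Computing the Bounds with One Treatment}

Let $k=1<m$, $\kappa<\lambda(X)$, and $K\prec S$. By Corollary \ref{cor:shape}, $\BI$ is a bounded interval $(\underline B,\overline B)$. Transform the instruments so that $S=I$ and $K$ is diagonal, with entries $1>\theta_1\ge\dots\ge\theta_m>0$. Let $g_j$ be the $j$th component of $g$. For scalar variables $f$ and $h$ define
\[
\Phi_t(f,h):=\sum_{j=1}^m\frac{t(1-\theta_j)}{t-\theta_j}\,g_j(f)g_j(h)+t\cov(f^{\perp Z,W_1},h^{\perp Z,W_1}).
\]
For $t_0\le0$ and $\theta_1<t_1\le1$, let $\Phi_\pm:=\Phi_{t_1}\pm\Phi_{t_0}$ and
\[
\mathcal C(t_0,t_1):=\{b\in\R:\ \Phi_+(X,u_b)^2\le\Phi_-(X,X)\,\Phi_-(u_b,u_b)\}.
\]
Each of these sets is found by solving one quadratic equation in $b$.

\begin{theorem}\label{thm:dual}
Suppose the assumptions of Theorem \ref{thm:main} hold with $k=1$, $\kappa<\lambda(X)$, and $K\prec S$. Then
\[
[\underline B,\overline B]\ \subseteq\bigcap_{t_0\le0,\ \theta_1<t_1\le1}\mathcal C(t_0,t_1).
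\]
Equality holds under any one of the following conditions:
\begin{enumerate}
\item[(a)] $\theta_1=\theta_2$.
\item[(b)] $g_1(X)=0$.
\item[(c)] $\theta_1>\theta_2$, $g_1(X)\ne0$, and $b^*:=g_1(Y)/g_1(X)$ satisfies
\[
\sum_{j=2}^m\frac{\theta_j(1-\theta_j)}{(\theta_1-\theta_j)^2}\,g_j(u_{b^*})^2\ \ge\ \var(u_{b^*}^{\perp Z,W_1}).
\]
\end{enumerate}
\end{theorem}

Suppose the observed overidentifying restrictions fail, so that $g(u_b)\ne0$ for all $b$. The sum in (c) is then of order $1/\kappa$, and so one of the three conditions holds for all sufficiently small $\bar r$.

\medskip
\noindent\emph{Remark on partial R-squared restrictions.} The proofs use \ref{a:r}--\ref{a:G} only through the matrix $K$. Suppose instead that $W_2$ explains at most a share $\bar R^2\in(0,1)$ of the variance of each combination of $\tZ$, in the spirit of Cinelli and Hazlett (2025). This is condition (F1) in the appendix with $(\kappa,G)=(\bar R^2,S)$. All four theorems hold with that substitution, and condition (a) is then automatic.

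\subsection{The Effect of Reweighting}

Fix a contrast $\ell\ne0$. Let $u:=u_{\bmed}$ and $x:=\ell'(g(X)'S^{-1}g(X))^{-1}\tX$. Define the $m\times2$ and $2\times2$ matrices
\[
\Gamma:=S^{-1}\big(g(x),\,g(u)\big),\qquad V:=\var\big(u^{\perp Z,W_1},\,x^{\perp Z,W_1}\big).
\]
The order of $x$ and $u$ is reversed in $V$. Let $\sigma_1\ge\sigma_2$ be the singular values of $G^{1/2}\Gamma V^{1/2}$.

\begin{theorem}\label{thm:local}
Suppose the assumptions of Theorem \ref{thm:main} hold. As $\bar r\to0$,
\[
\sup_{b\in\BI}\ell'b=\ell'\bmed+(\sigma_1+\sigma_2)\sqrt\kappa+O(\kappa).
\]
If $W_2$ is required to be scalar, the same expansion holds with $\sigma_1$ in place of $\sigma_1+\sigma_2$. Moreover, $\sigma_2>0$ if and only if $g(u)\ne0$.
\end{theorem}

The first column of $\Gamma$ corresponds to the familiar bias, in which the omitted variables link the fitted treatment to the outcome residual. The second corresponds to a change in the first stage along the direction in which the instruments disagree. Whenever they do disagree, a scalar $W_2$ is a substantive restriction rather than a normalization.

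\subsubsection*{Practical Recommendations for Applied Researchers}

In an exactly identified model, report the breakdown point in Corollary \ref{cor:bp}. In an overidentified model, report the threshold in Corollary \ref{cor:shape} and plot the bounds against $\bar r$. Any grid over $(t_0,t_1)$ in Theorem \ref{thm:dual} gives valid bounds, so a coarse search cannot overstate robustness. All of these quantities depend only on $\var(Y,X,Z,W_1)$.

\section{Causal Models}\label{sec:causal}

Suppose $Y=\beta_c'X+\gamma_1'W_1+\gamma_2'W_2+\varepsilon$ with $\cov(Z^{\perp W},\varepsilon)=0$. Then $\bl=\beta_c$ and \ref{a:valid} holds, so Theorem \ref{thm:valid} applies. Here $W_2$ may contain common causes of $Z$ and $Y$, which violate exogeneity. It may also contain other channels from $Z$ to $Y$, which violate exclusion.

With heterogeneous effects, valid instruments identify different local average treatment effects, and 2SLS averages them under further conditions (Imbens and Angrist 1994, Blandhol et al.\ 2022). Then \ref{a:valid} generally fails and Theorem \ref{thm:main} is the relevant result. Its set remains valid if those further conditions are imposed, though we do not claim that it remains sharp.

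\section{Illustration: Two Instruments that Disagree}\label{sec:example}

Let $W_1\in\R^2$, $\tZ\in\R^2$, $\varepsilon_1$, and $\varepsilon_2$ have independent standard normal components. For $\eta>0$, let
\[
Z=W_1+\tZ,\qquad X=\tZ_1+\eta\varepsilon_1,\qquad Y=\bmed X+\tZ_2+\varepsilon_2 .
\]
The instruments $Z_1\pm Z_2$ are equally strong and give the estimands $\bmed\pm1$. Here $S=G=I$ and $\lambda(X)=1/(1+\eta^2)$.

A natural shortcut is to treat the fitted treatment $Z_1$ as a single fixed instrument. Theorem \ref{thm:valid} then gives the half-width
\[
\sqrt{\frac{2\kappa}{1-\kappa(1+\eta^2)}}=\sqrt{2\kappa}+O(\kappa).
\]
The singular values in Theorem \ref{thm:local} are $1$ and $\eta$, so the correct half-width is $(1+\eta)\sqrt\kappa+O(\kappa)$. The ratio of the leading terms is unbounded in $\eta$.

For $\eta=1$ and $\kappa<1/2$ we can compute the set exactly. Let $\phi(t):=t+t(1-\kappa)/(t-\kappa)$. Then $\mathcal C(t_0,t_1)$ is defined by
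\[
4\phi(t_0)\phi(t_1)(b-\bmed)^2\le(\phi(t_1)-\phi(t_0))^2 .
\]
This is tightest when $\phi(t_0)$ is largest and $\phi(t_1)$ is smallest, which happens at $t=\kappa\mp\sqrt{\kappa(1-\kappa)}$. Condition (a) of Theorem \ref{thm:dual} holds, so
\[
\BI=\left\{b:\ |b-\bmed|<\frac{2\sqrt{\kappa(1-\kappa)}}{1-2\kappa}\right\}.
\]
With arbitrarily endogenous controls and $\bar r=1/2$, the half-width is $2\sqrt2$, while the shortcut reports $\sqrt2$. As $\bar r\to0$, a scalar omitted variable generates only half of this interval.

\section{Conclusion}

This paper extends the sharp bounds of DMP from one OLS coefficient to the full 2SLS coefficient vector, with the same selection ratio and the same allowance for endogenous controls. The analysis has some limits. Assumption \ref{a:G} requires at least as many calibration covariates as instruments. We do not restrict the outcome equation, as DMP do in their Theorems 2 and 4, and we do not study sampling uncertainty. Theorem \ref{thm:dual} is proved sharp only under its stated conditions. Outside them, the exact set must be computed from Theorem \ref{thm:main}.

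\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altonji, J., T. Elder, and C. Taber (2005): ``Selection on Observed and Unobserved Variables: Assessing the Effectiveness of Catholic Schools,'' \emph{Journal of Political Economy}, 113, 151--184.

Anderson, T. W., and H. Rubin (1949): ``Estimation of the Parameters of a Single Equation in a Complete System of Stochastic Equations,'' \emph{Annals of Mathematical Statistics}, 20, 46--63.

Blandhol, C., J. Bonney, M. Mogstad, and A. Torgovitsky (2022): ``When is TSLS Actually LATE?'' NBER Working Paper 29709.

Chernozhukov, V., C. Cinelli, W. Newey, A. Sharma, and V. Syrgkanis (2026): ``Long Story Short: Omitted Variable Bias in Causal Machine Learning,'' \emph{Review of Economics and Statistics}, forthcoming, arXiv:2112.13398.

Cinelli, C., and C. Hazlett (2020): ``Making Sense of Sensitivity: Extending Omitted Variable Bias,'' \emph{Journal of the Royal Statistical Society B}, 82, 39--67.

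Cinelli, C., and C. Hazlett (2025): ``An Omitted Variable Bias Framework for Sensitivity Analysis of Instrumental Variables,'' \emph{Biometrika}, 112.

Conley, T., C. Hansen, and P. Rossi (2012): ``Plausibly Exogenous,'' \emph{Review of Economics and Statistics}, 94, 260--272.

Davis, C., W. Kahan, and H. Weinberger (1982): ``Norm-Preserving Dilations and Their Applications to Optimal Error Bounds,'' \emph{SIAM Journal on Numerical Analysis}, 19, 445--469.

Diegert, P., M. Masten, and A. Poirier (2026a): ``Assessing Omitted Variable Bias when the Controls are Endogenous,'' arXiv:2206.02303, version of February 2026.

Diegert, P., M. Masten, and A. Poirier (2026b): ``Assessing Sensitivity to IV Exclusion and Exogeneity without First Stage Monotonicity,'' arXiv:2604.07604.

Freidling, T., and Q. Zhao (2023): ``Optimization-based Sensitivity Analysis for Unmeasured Confounding using Partial Correlations,'' arXiv:2301.00040.

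Grigoriev, D., and D. Pasechnik (2005): ``Polynomial-Time Computing over Quadratic Maps I: Sampling in Real Algebraic Sets,'' \emph{Computational Complexity}, 14, 20--52.

Hall, A., and A. Inoue (2003): ``The Large Sample Behaviour of the Generalized Method of Moments Estimator in Misspecified Models,'' \emph{Journal of Econometrics}, 114, 361--394.

Imbens, G., and J. Angrist (1994): ``Identification and Estimation of Local Average Treatment Effects,'' \emph{Econometrica}, 62, 467--475.

Masten, M., and A. Poirier (2021): ``Salvaging Falsified Instrumental Variable Models,'' \emph{Econometrica}, 89, 1449--1469.

Oster, E. (2019): ``Unobservable Selection and Coefficient Stability: Theory and Evidence,'' \emph{Journal of Business \& Economic Statistics}, 37, 187--204.

Parrott, S. (1978): ``On a Quotient Norm and the Sz.-Nagy--Foia\c{s} Lifting Theorem,'' \emph{Journal of Functional Analysis}, 30, 311--328.

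P\'olik, I., and T. Terlaky (2007): ``A Survey of the S-Lemma,'' \emph{SIAM Review}, 49, 371--418.

Small, D. (2007): ``Sensitivity Analysis for Instrumental Variables Regression with Overidentifying Restrictions,'' \emph{Journal of the American Statistical Association}, 102, 1049--1058.

Yen, Y.-M. (2026): ``Quantifying Omitted Variable Bias in Nonlinear Instrumental Variable Estimands,'' arXiv:2604.03544.
\par\endgroup

\appendix

\section{Sketch of the Main Identification Proof}

The omitted variables affect 2SLS only through the subspace $E$ spanned by $Z^{\perp W}$. Lemma \ref{lem:reduce} translates the assumptions into a bound on how far $E$ can tilt away from the span of $\tZ$. Split $u_b=w+n$, with $w\in E$ and $n\perp E$. Then $b=\bl$ exactly when $w$ is uncorrelated with $X$. The bound on the tilt implies one quadratic inequality for $n$, which is \eqref{eq:m1}, and one for $w$, which is \eqref{eq:m3}. Inequality \eqref{eq:m2} says that a random variable $w$ with the required covariances exists.

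The main step is the converse. Lemma \ref{lem:interp} shows that the inequalities for $w$ and $n$ do not interact: if the two variables are orthogonal, a single subspace accommodates both. Lemma \ref{lem:generic} then restores the rank conditions in \ref{a:reg}.

\section{Useful Definitions and Lemmas}

We work with mean zero random variables that are uncorrelated with $W_1$, using the inner product $\ip fh:=\cov(f,h)$. Let $P_E$ denote orthogonal projection on $E$, applied to vectors by component. Let $\cZ$, $\cX$, and $\cO$ be the spans of the components of $\tZ$, of $\tX$, and of $(\tZ,\tX,\tY)$. Write $f_\perp:=f-P_\cZ f$. By \emph{noise} we mean standard normal variables independent of each other and of everything defined earlier. Let $\cH$ be the span of $\cO$ and $m$ noise variables $\nu_1,\dots,\nu_m$.

For an $m$-dimensional subspace $E$, let
\[
U:=\tZ-P_E\tZ,\qquad \cU:=\spn(U),\qquad Q:=\var(U).
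\]
Call $E$ \emph{feasible} if
\begin{enumerate}
\item[(F1)] $Q\preceq K$,
\item[(F2)] $P_E$ is injective on $\cZ$ and on $\cX$,
\item[(F3)] $\cU\cap\cO=\{0\}$.
\end{enumerate}
Given (F2), the condition $E\cap\cO=\{0\}$ implies (F3). Indeed, $\ell'U\in\cO$ implies $P_E\ell'\tZ\in E\cap\cO$, and hence $\ell=0$.

Under (F2), let $\beta(E)$ be the unique $b$ with $P_Eu_b\perp\cX$. If $E=\spn(Z^{\perp W})$, the criterion \eqref{eq:crit} equals $\|P_Eu_b\|^2$. So $\bl=\beta(E)$, and \ref{a:valid} says that $P_Eu_{\bl}=0$.

\begin{lemma}\label{lem:reduce}
If $W_2$ satisfies \ref{a:reg}--\ref{a:c}, then $E=\spn(Z^{\perp W})$ is feasible and $\rank Q\le\dim W_2$. Conversely, every feasible $E$ arises in this way from a $W_2$ of dimension $\max\{1,\rank Q\}$.
\end{lemma}

\begin{proof}
Center all variables. Let $M:=Z-\tZ$, so that $\var(M)=G$.

\emph{Step 1 (Necessity).} The decomposition $\tZ=\Pi_2'\tilde W_2+Z^{\perp W}$ is orthogonal, so $U=\Pi_2'\tilde W_2$. By \ref{a:reg}(ii), $\spn(\tilde W_2)\cap\cO=\{0\}$. This gives (F3), $\dim E=m$, and injectivity on $\cZ$. Injectivity on $\cX$ is \ref{a:reg}(iii).

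For (F1), suppose $\kappa<\infty$ and fix $\ell\in\R^m$. Let $s$ be the standard deviation of $\ell'\Pi_2'W_2$. If $s=0$ then $\ell'U=0$. Otherwise, by \ref{a:c}, the projection of this index on $W_1$ has norm $cs$ for some $c\in[\uc,\bar c]$, and $\|\ell'U\|=s\sqrt{1-c^2}$. That projection equals $\ell'M-\ell'\Pi_1'W_1$. So \ref{a:r} and the triangle inequality give $s\le\bar r(\|\ell'M\|+cs)$. Therefore
\[
\|\ell'U\|\le\frac{\bar r\sqrt{1-c^2}}{1-\bar rc}\,\|\ell'M\|\le\sqrt\kappa\,\|\ell'M\|.
\]
The last step holds because the derivative of the fraction in $c$ has the sign of $\bar r-c$.

\emph{Step 2 (Sufficiency).} Transform $Z$ so that $G=I$ and $Q$ is diagonal, with entries $q_j\le\kappa$. Choose $c\in[\uc,\bar c]$ with $c<1$ such that $s_j:=\sqrt{q_j/(1-c^2)}$ satisfies
\begin{equation}\label{eq:sj}
s_j(1-\bar rc)\le\bar r\qquad\text{for all }j.
\end{equation}
If $\kappa<\infty$, take $c=c_*$. If $\kappa=\infty$ and $\bar c<1$, take $c=\bar c$. If $\kappa=\infty$ and $\bar c=1$, then $\bar r\ge1$ and the left side is at most $\sqrt{q_j(1-c)/(1+c)}$, so any $c$ close to $1$ works.

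For each $j$ with $q_j>0$, define
\[
W_{2j}:=\sqrt{1-c^2}\,U_j/\sqrt{q_j}-cM_j .
\]
If $Q=0$, use instead the single variable $\sqrt{1-c^2}\,\nu-cM_1$, where $\nu$ is noise. These variables are orthonormal, and each nonzero combination of them has R-squared $c^2$ on $W_1$. So \ref{a:c} holds. Since $U\perp E$, we have $Z^{\perp W}=P_E\tZ$, which spans $E$ by (F2). Conditions (F2) and (F3) give \ref{a:reg}. Finally, the projection of $Z_j$ on $W$ is
\[
M_j+U_j=(1+cs_j)M_j+s_jW_{2j},
\]
where the last term is absent if $q_j=0$. Both matrices in \ref{a:r} are therefore diagonal, and \ref{a:r} is \eqref{eq:sj}.
\end{proof}

Define a symmetric bilinear form and, when $K\prec S$, a quadratic form by
\[
[f,h]:=g(f)'K^{-1}g(h)-\ip fh,\qquad \varphi(f):=g(f)'(S-K)^{-1}g(f)-\|f\|^2 .
\]
Suppose $E$ satisfies (F1). If $n\perp E$ then $g(n)=\cov(U,P_\cU n)$, so Cauchy--Schwarz gives
\begin{equation}\label{eq:neg}
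[n,n]\le\|P_\cU n\|^2-\|n\|^2\le0\qquad\text{for all }n\perp E .
\end{equation}
If also $K\prec S$, then $P_E\tZ$ is a basis of $E$ with variance $S-Q\succeq S-K$. So $\|w\|^2=g(w)'(S-Q)^{-1}g(w)$ for $w\in E$, and
\begin{equation}\label{eq:pos}
\varphi(w)\ge0\qquad\text{for all }w\in E.
\end{equation}
For $E\subset\cH$, $\ell'Q\ell$ is the maximum of $(\ell'g(n))^2$ over unit vectors $n\in\cH\cap E^\perp$. Hence
\begin{equation}\label{eq:strict}
Q\prec K\quad\Longleftrightarrow\quad[\cdot,\cdot]\text{ is negative definite on }\cH\cap E^\perp .
\end{equation}

Call $w\in\cH$ \emph{reachable} if $w=0$, or if some $z\in\cZ$ satisfies $\ip zw=1$ and $[z,z]\,\|w_\perp\|^2<1$. The nonzero reachable vectors form an open set that is invariant under nonzero scaling. If $K\prec S$, then every $w$ with $\varphi(w)>0$ is reachable. To see this, write $z=\ell'\tZ$, so that $[z,z]=\ell'(SK^{-1}S-S)\ell$. The inverse of this matrix is $(S-K)^{-1}-S^{-1}$. The minimum of $[z,z]$ subject to $\ell'g(w)=1$ is therefore $1/(\varphi(w)+\|w_\perp\|^2)$.

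\begin{lemma}\label{lem:interp}
Let $w,n\in\cH$ be orthogonal, with $w$ reachable and $[n,n]<0$. Then there is an $m$-dimensional $E\subset\cH$ with $w\in E$, $n\perp E$, and $Q\prec K$.
\end{lemma}

\begin{proof}
Take $z$ from the definition of reachability, or $z=0$ if $w=0$. Let
\[
N_0:=\{f-\ip fw z:\ f\in\cH,\ f\perp\cZ\}.
\]
This subspace is orthogonal to $w$ and has dimension $d:=\dim\cH-m$. The form $[\cdot,\cdot]$ is negative definite on it, because its value at $f-\ip fwz$ is $\ip f{w_\perp}^2[z,z]-\|f\|^2$.

The subspace $\{h\in N_0:[h,n]=0\}$ has dimension at least $d-1$ and does not contain $n$. Let $N$ be spanned by $n$ and $d-1$ independent elements of it. Then $\dim N=d$, $N\perp w$, and $[\cdot,\cdot]$ is negative definite on $N$. Take $E:=\cH\cap N^\perp$ and apply \eqref{eq:strict}.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $u_b=w+n$, where $w$ and $n$ are as in Lemma \ref{lem:interp}. Suppose either $w=0$, or $m>k$ and $w\notin\cO$. Then some feasible $E$ satisfies $P_Eu_b=w$.
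\end{lemma}

\begin{proof}
Consider the affine space of tuples $(e_1,\dots,e_m)$ in $\cH\cap n^\perp$, with $e_1$ fixed at $w$ if $w\ne0$. The span $E$ of any such tuple satisfies $P_Eu_b=w$. By Lemma \ref{lem:interp}, the independent tuples with $Q\prec K$ form a nonempty open set. It suffices to find one in this set such that (a) the $P_\cZ e_i$ span $\cZ$, (b) the $P_\cX e_i$ span $\cX$, and (c) the $e_i-P_\cO e_i$ are independent. Conditions (a) and (b) give (F2) by taking adjoints, and (c) gives $E\cap\cO=\{0\}$.

Each condition says that a sum of squared minors, which is a polynomial in the tuple, is nonzero. So each holds on a dense open set provided it holds somewhere.

The variable $n$ lies in neither $\cZ$ nor $\cX$. This follows from \ref{a:reg}(i) if $w=0$, and from $n\notin\cO$ otherwise. Hence $P_\cZ$ and $P_\cX$ map $\cH\cap n^\perp$ onto $\cZ$ and $\cX$. Condition (a) can then be met, since a nonzero reachable $w$ has $P_\cZ w\ne0$. Condition (b) can be met, since at least $k$ of the $e_i$ are free. For (c), let the free $e_i$ be a basis of the orthogonal complement of $\cO+\R w$ in $\cH$.
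\end{proof}

\begin{lemma}\label{lem:graph}
Suppose $K\prec S$ and $\kappa<\lambda(X)$. Let $D:=S(S-K)^{-1}S-S$. The $m$-dimensional subspaces satisfying (F1) are the spans of $\tZ+F$, where $F$ is a random $m$-vector with $F\perp\cZ$ and $\var(F)\preceq D$. For each of them, (F2) holds, $\rank Q=\rank\var(F)$, and $\beta(E)$ lies in the closure of $\BI$.
\end{lemma}

\begin{proof}
Under (F1), $S-Q\succ0$, so $P_E$ is injective on $\cZ$. Hence $E=\spn(\tZ+F)$ for some $F\perp\cZ$. For any such span,
\[
P_E\tZ=S(S+\var F)^{-1}(\tZ+F),\qquad Q=S-S(S+\var F)^{-1}S .
\]
So (F1) is equivalent to $\var(F)\preceq D$, and the two ranks agree. The condition $\kappa<\lambda(X)$ says that $[\cdot,\cdot]$ is positive definite on $\cX$. Thus \eqref{eq:neg} shows that $P_E$ is injective on $\c X$.

Now replace $F$ by $\sqrt{1-\epsilon}\,F+\sqrt\epsilon\,D^{1/2}\nu$, where $\nu$ is a noise vector. The new span satisfies (F1) and meets $\cO$ only at zero, so it is feasible. Let $\epsilon\to0$.
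\end{proof}

\section{Proofs of Main Results}

\begin{proof}[Proof of Theorems \ref{thm:valid} and \ref{thm:main}]
By Lemma \ref{lem:reduce}, it suffices to work with feasible subspaces.

\medskip
\emph{Part 1 (Outer set).} Let $E$ be feasible and $b=\beta(E)$. Put $w:=P_Eu_b$, $n:=u_b-w$, $a:=g(w)$, and $J:=\|w\|^2$. Since $w\perp\cX$, the covariances of $w$ with $(\tZ,\tX,\tY)$ are $(a,0,J)$. When $\Sigma\succ0$, \eqref{eq:m2} is therefore the inequality $\|P_\cO w\|^2\le\|w\|^2$. When $K\prec S$, \eqref{eq:m3} is \eqref{eq:pos}.

Inequality \eqref{eq:m1} says that $[n,n]<0$. By \eqref{eq:neg} it can fail only if $n\in\cU$. In that case $u_b\in E+\cU=\cZ+\cU$, and (F3) forces $u_b\in\cZ$. This contradicts \ref{a:reg}(i). Under \ref{a:valid} we have $(a,J)=0$, and so $b\in\mathcal B_0$.

\medskip
\emph{Part 2 (Sharpness in Theorem \ref{thm:valid}).} If $b\in\mathcal B_0$, then $[u_b,u_b]<0$. Lemma \ref{lem:generic} with $w=0$ gives a feasible $E$ with $P_Eu_b=0$. Hence $\beta(E)=b$ and \ref{a:valid} holds. When $m=k$, \ref{a:valid} follows from \ref{a:reg}(iii).

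\medskip
\emph{Part 3 (Sharpness in Theorem \ref{thm:main}).} Let $(b,a,J)$ satisfy the inequalities. By \eqref{eq:m2}, $J\ge0$. If $J=0$ then $a=0$, and Part 2 applies. So let $J>0$.

Let $v\in\cO$ be the variable whose covariances with $(\tZ,\tX,\tY)$ are $(a,0,J)$. By \eqref{eq:m2}, $\|v\|^2\le J$. Put
\[
w_0:=v+\sqrt{J-\|v\|^2}\,\nu_1 .
\]
Then $w_0\perp\cX$ and $\|w_0\|^2=\ip{w_0}{u_b}=J$. By \eqref{eq:m1}, $[u_b-w_0,u_b-w_0]<0$.

We claim that there are reachable $\omega\in\cH\cap\cX^\perp$ arbitrarily close to $w_0$.
\begin{enumerate}
\item Suppose $K\prec S$. Then $\varphi(w_0)\ge0$ by \eqref{eq:m3}. Since $m>k$, there is a nonzero $z\in\cZ\cap\cX^\perp$. We have $\varphi(z)>0$ because $(S-K)^{-1}\succ S^{-1}$. Hence $\varphi(w_0+\epsilon z)>0$ for all small $\epsilon$ of a suitable sign, and these vectors are reachable.
\item Suppose $K\not\prec S$. Then some nonzero $z\in\cZ$ has $[z,z]\le0$, so every $\omega$ with $\ip z\omega\ne0$ is reachable. Since $\Sigma\succ0$, we have $z\notin\cX$. Such $\omega$ are therefore dense in $\cH\cap\cX^\perp$.
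\end{enumerate}
By adding a small multiple of $\nu_1$, we may also assume $\omega\notin\cO$. Let
\[
w:=\frac{\ip\omega{u_b}}{\|\omega\|^2}\,\omega,\qquad n:=u_b-w .
\]
Then $w\perp n$, and $w\to w_0$ as $\omega\to w_0$. So for $\omega$ close to $w_0$, the vector $w$ is reachable, $w\notin\cO$, and $[n,n]<0$. Lemma \ref{lem:generic} gives a feasible $E$ with $P_Eu_b=w\perp\cX$. Thus $\beta(E)=b$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bp}]
Let $\rho(f):=g(f)'G^{-1}g(f)/\|f\|^2$. By Theorem \ref{thm:valid}, the sign conclusion holds if and only if $\kappa\le\inf_{b_1<0}\rho(u_b)$. This infimum is the minimum of $\rho(t\tY-b'\tX)$ over nonzero $(t,b)$ with $t\ge0$ and $b_1\le0$.

An interior minimizer would be a local, and hence a global, minimizer of a Rayleigh quotient. The global minimum is zero and is attained only at multiples of $(1,\bmed)$, which lie outside this region. So the minimum is attained where $t=0$ or $b_1=0$. Since $\rho$ is even, the minima over these two faces are $\lambda(X)$ and $\lambda(Y,X_{-1})$. Solving $\bar r^2/(1-\bar r^2)=\lambda^*$ completes the proof.
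\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:shape}]
\emph{Part 1.} The subspace $\cZ$ is feasible, so $\bmed\in\BI$. The set $\BI$ is a union of the open sets \eqref{eq:m1} over a bounded family of pairs $(a,J)$. The family is $\{0\}$ if $m=k$, and it lies in the ellipsoid \eqref{eq:m2} otherwise. Each of these sets is defined by a quadratic inequality whose leading term is $b'Hb$.

If $\kappa<\lambda(X)$, then $H\succ0$ and the union is bounded. Otherwise $\ell'H\ell\le0$ for some $\ell\ne0$. Choose $(a,J)$ whose set contains $\bmed$. Its defining quadratic is concave along the line $\bmed+\R\ell$ and negative at $\bmed$. It is therefore negative on a half-line.

\medskip
\emph{Part 2.} Let $\cV$ be a finite dimensional subspace with $\cV\cap\cO=\{0\}$ and $\var(P_\cV\tZ)\preceq K$. Then $E_\cV:=\spn(\tZ-P_\cV\tZ)$ is feasible, with $U=P_\cV\tZ$. Here injectivity on $\cX$ follows from \eqref{eq:neg} and $\kappa<\lambda(X)$.

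Fix a feasible $E$ and $b=\beta(E)$. Let $(v_i)$ be an orthonormal basis of $\cU$ and let $(\xi_i)$ be noise. For $s\in[0,1]$, let $\cV_s$ be the span of the variables $\sqrt{1-s}\,v_i+\sqrt s\,\xi_i$. Then $\var(P_{\cV_s}\tZ)=(1-s)Q$. So $s\mapsto\beta(E_{\cV_s})$ is a path in $\BI$ from $b$ to $\bmed$.

Next write $w:=P_Eu_b=\ell'(\tZ-U)$ and let $\cV:=\spn(\ell'U,P_\cU u_b)\subseteq\cU$. Then $P_\cV\ell'\tZ=\ell'U$, so $w\in E_\cV$. The variable $u_b-w$ is the sum of $P_\cU u_b\in\cV$ and a variable orthogonal to $\cZ+\cU$. Both are orthogonal to $E_\cV$. Hence $\beta(E_\cV)=b$, and Lemma \ref{lem:reduce} gives a $W_2$ of dimension at most two.

\medskip
\emph{Part 3.} Here $[\tX,\tX]<0$. Lemma \ref{lem:interp} with $(w,n)=(0,\tX)$ gives $E\perp\tX$ with $Q\prec K$. By adding $\epsilon\nu_i$ to its $i$th basis vector, for small $\epsilon\neq0$, we may assume $E\cap\cO=\{0\}$. Given any $b$, let $w:=P_Eu_b$. Then $w\perp\cX$, so $(a,J):=(g(w),\|w\|^2)$ satisfies \eqref{eq:m2}. It satisfies \eqref{eq:m3} by \eqref{eq:pos} when $K\prec S$. Since $u_b-w\ne0$, \eqref{eq:strict} gives \eqref{eq:m1}. So $b\in\BI$ by Theorem \ref{thm:main}.
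\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
Write $x:=\tX$. Let $L$ be the symmetric operator with eigenvalue $\delta_j:=\theta_j/(1-\theta_j)$ on $\tZ_j$ and eigenvalue $-1$ on $\cZ^\perp$. Then $\varphi(f)=\ip f{Lf}$ and $[f,f]=\ip f{L^{-1}f}$. For $\mu_0\in[0,1)$ and $\mu_1\in[0,1/\delta_1)$, put
\[
A:=I-(I+\mu_0L^{-1})^{-1},\qquad B:=(I-\mu_1L)^{-1}.
\]
Comparing eigenvalues shows that $A$ and $B$ represent $\Phi_{t_0}$ and $\Phi_{t_1}$, where $t_0=-\mu_0/(1-\mu_0)$ and $t_1=1/(1+\mu_1)$. These values cover exactly the ranges in the theorem.

\medskip
\emph{Step 1 (Inclusion).} Let $E$ satisfy (F1). By \eqref{eq:pos},
\[
\|P_Ef\|^2=\max_{w\in E}\{2\ip wf-\|w\|^2\}\le\max_w\{2\ip wf-\|w\|^2+\mu_1\varphi(w)\}=\ip f{Bf}.
\]
The same argument with \eqref{eq:neg} gives $I-P_E\preceq I-A$. Hence $-(B-A)\preceq2P_E-A-B\preceq B-A$. This implies
\[
\big(2\ip x{P_Eu_b}-\Phi_+(x,u_b)\big)^2\le\Phi_-(x,x)\,\Phi_-(u_b,u_b).
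\]
At $b=\beta(E)$ we have $\ip x{P_Eu_b}=0$. So the closed set $\mathcal C(t_0,t_1)$ contains $[\underline B,\overline B]$.

\medskip
\emph{Step 2 (Two nearest point problems).} Fix $b\notin[\underline B,\overline B]$. Let $u:=u_b$ if $b<\underline B$, and $u:=-u_b$ otherwise. By Lemma \ref{lem:graph},
\begin{equation}\label{eq:sign}
\ip x{P_Eu}>0\qquad\text{for every $E$ satisfying (F1).}
\end{equation}
For $\tau\in[0,1]$, let $f_\pm:=\tau x\pm(1-\tau)u$. Let $n$ be a nearest point to $f_+$ in $\{f\in\cH:[f,f]\le0\}$. Let $w$ be a nearest point to $f_-$ in $\{f\in\cH:\varphi(f)\ge0\}$.

We use the S-lemma (P\'olik and Terlaky 2007): if $q_0$ and $q_1$ are quadratic functions, $q_1$ is negative somewhere, and $q_0\ge v$ on $\{q_1\le0\}$, then $q_0+\mu q_1\ge v$ everywhere for some $\mu\ge0$. It gives $\mu_0\in[0,1]$ and $\mu_1\in[0,1/\delta_1]$, depending on $\tau$, such that the nearest points are exactly the points of the two constraint sets with
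\begin{equation}\label{eq:kkt}
(I+\mu_0L^{-1})n=f_+,\quad\mu_0[n,n]=0,\qquad(I-\mu_1L)w=f_-,\quad\mu_1\varphi(w)=0 .
\end{equation}
Since $\Sigma\succ0$, we have $f_+\notin\cZ$. So $\mu_0<1$, and $n$ is unique and nonzero.

\medskip
\emph{Step 3 (An orthogonal pair).} Let $I_\tau$ be the set of values of $\ip wn$ over the nearest points $w$. We first show that $I_\tau$ is an interval. If $\mu_1<1/\delta_1$, then $w$ is unique. If $\mu_1=1/\delta_1$, then $g_1(f_-)=0$ and $w=\bar w+e$. Here $\bar w$ is fixed and orthogonal to the top eigenspace of $L$, and $e$ ranges over the vectors in that eigenspace with $\delta_1\|e\|^2=-\varphi(\bar w)$.
\begin{enumerate}
\item Under (a), this set of vectors is connected.
\item Under (b) with $\theta_1>\theta_2$, we have $g_1(f_+)=2\tau g_1(x)-g_1(f_-)=0$. So $n\perp e$ and $I_\tau$ is a point.
\item Under (c), $g_1(f_-)=0$ implies $f_-=su_{b^*}$ for some scalar $s$. Then
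\[
\varphi(\bar w)=s^2\theta_1^2\left(\sum_{j=2}^m\frac{\theta_j(1-\theta_j)}{(\theta_1-\theta_j)^2}\,g_j(u_{b^*})^2-\var(u_{b^*}^{\perp Z,W_1})\right)\ge0,
\]
so $e=0$.
\end{enumerate}

The operator $T:=(I+\mu_0L^{-1})^{-1}(I-\mu_1L)$ is positive semidefinite. At $\tau=1$ we have $n=Tw\ne0$, so $I_1\subset(0,\infty)$. At $\tau=0$ we have $n=-Tw\ne0$, so $I_0\subset(-\infty,0)$. Nearest point correspondences have closed graphs, so $\tau\mapsto I_\tau$ has a compact graph. If no $I_\tau$ contained zero, the sign of $I_\tau$ would split $[0,1]$ into two disjoint nonempty closed sets. Hence $w\perp n$ for some $\tau\in(0,1)$ and some nearest point $w$.

\medskip
\emph{Step 4 (Equality).} Replace $K$ by $(1+\epsilon)K\prec S$. Then $[n,n]<0$, and $\varphi(w)>0$ unless $w=0$, so Lemma \ref{lem:interp} applies. Let $\epsilon\to0$ along a subsequence on which the resulting subspaces of $\cH$ converge. The limit $E$ satisfies (F1), $w\in E$, and $n\perp E$. By \eqref{eq:kkt},
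\[
\|P_Ef_+\|^2\le\|f_+-n\|^2=\ip{f_+}{Af_+},\qquad
\|P_Ef_-\|^2\ge2\ip w{f_-}-\|w\|^2=\ip w{f_-}.
\]
If $\mu_1<1/\delta_1$, then $\ip w{f_-}=\ip{f_-}{Bf_-}$. Otherwise $f_-$ is orthogonal to the top eigenspace, and $\ip w{f_-}$ is the limit of $\ip{f_-}{Bf_-}$ as the multiplier increases to $1/\delta_1$.

By \eqref{eq:sign}, $\|P_Ef_+\|^2-\|P_Ef_-\|^2=4\tau(1-\tau)\ip x{P_Eu}>0$. So for some $(t_0,t_1)$ in the stated ranges,
\begin{align*}
0&<\ip{f_+}{Af_+}-\ip{f_-}{Bf_-}\\
&=2\tau(1-\tau)\Phi_+(x,u)-\tau^2\Phi_-(x,x)-(1-\tau)^2\Phi_-(u,u)\\
&\le2\tau(1-\tau)\left(\Phi_+(x,u)-\sqrt{\Phi_-(x,x)\,\Phi_-(u,u)}\right).
\end{align*}
The last line uses $B-A\succeq0$, from Step 1. Thus $b\notin\mathcal C(t_0,t_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
For small $\bar r$, Lemma \ref{lem:graph} applies and $K\preceq D\preceq(1+O(\kappa))K$. For $E=\spn(\tZ+F)$,
\[
\ip f{P_Eh}=\big(g(f)+\cov(F,f)\big)'(S+\var F)^{-1}\big(g(h)+\cov(F,h)\big).
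\]
Also, $\beta(E)-\bmed=\var(P_E\tX)^{-1}\cov(P_E\tX,u)$ and $g(X)'S^{-1}g(u)=0$. So, uniformly over $\var(F)\preceq D$,
\[
\ell'(\beta(E)-\bmed)=g(x)'S^{-1}\cov(F,u)+g(u)'S^{-1}\cov(F,x)+O(\kappa).
\]

Since $\Sigma\succ0$, we have $V\succ0$. Let $\zeta:=V^{-1/2}(u_\perp,x_\perp)'$ and $T:=K^{-1/2}\cov(F,\zeta)$. The linear term above equals
\[
\sqrt\kappa\,\tr\big(T'G^{1/2}\Gamma V^{1/2}\big).
\]
The operator norm of $T$ is at most $1+O(\kappa)$. Every $T$ of norm at most one arises from $F=K^{1/2}T\zeta$. By the singular value decomposition, the maximum of the trace over such $T$ is $\sigma_1+\sigma_2$. This proves the first expansion.

If $W_2$ is scalar, then $\rank T\le1$ by Lemmas \ref{lem:reduce} and \ref{lem:graph}. The maximum over such $T$ of norm at most one is $\sigma_1$. It is attained at $T=pq'$ for some unit vectors $p$ and $q$. Take
\[
F=K^{1/2}p\,\big(\sqrt{1-\epsilon}\,q'\zeta+\sqrt\epsilon\,\nu_1\big).
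\]
Then $\cU$ is a line that is not contained in $\cO$. So $E$ is feasible and is generated by a scalar $W_2$. Letting $\epsilon\to0$ proves the second expansion.

Finally, $\sigma_2>0$ if and only if $\Gamma$ has rank two. Since $g(x)\ne0$ and $g(x)'S^{-1}g(u)=0$, this holds if and only if $g(u)\ne0$.
\end{proof}

\end{document}
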